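# Not Everything Is a Cake: A Converse to the Dvoretzky–Wald–Wolfowitz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness problem is an optimization over the confusion matrices that a population allows. Favier and Calders identified these matrices with the divisions of a cake, and used their geometry to show that optimal fair models with two labels can be forced to cherry-pick. We determine this geometry for any number $n$ of labels and $k$ of decisions.

Dvoretzky, Wald and Wolfowitz proved in 1951 that the achievable matrices form a compact convex set. We prove a converse. For $k>n$, such a set comes from a population exactly when it has fixed base rates, is closed under post-processing, and obeys one reciprocity law. For $k=n$ we add one family of inequalities. For polytopes with $k\ge3$, the law reduces to a simple rule: every edge has rank one. Sixteen values at a time suffice to recognize an achievable set when $k>n$, and no finite number suffices when $k<n$.

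We also describe all possible individual pieces sets, the multi-label analogue of ROC curves. If two of them are $\varepsilon$-close and $n\ge3$, then the full sets of confusion matrices are within $O((\varepsilon\log\frac1\varepsilon)^{1/(n-1)})$, and this rate is sharp. As an application, we characterize when a single fair score can serve every decision.

## 1 Introduction

Most group fairness measures are functions of confusion matrices, and so are most measures of performance. What an optimizer will do therefore depends on the set of confusion matrices available in each group.

Favier and Calders [1] studied this set through cake-cutting. The population is a cake, the labels are players, and a model is a way of slicing. Their main object is the *individual pieces set* (IPS), which collects the diagonals of all confusion matrices. They used it to prove that optimal fair models may have to *cherry-pick*, that is, to prefer a weaker candidate to a stronger one of the same group.

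Their fairness results concern two labels, where the geometry is fully understood. Every concave ROC curve belongs to some population, and the diagonal of a confusion matrix determines its other entries. With three labels, as they point out, a model can improve the diagonal while making more serious mistakes. Two questions must be answered before their approach can go further:

1. Which convex sets are the set of confusion matrices of some population?
2. How much of that set is determined by the IPS?

The first question asks for a converse to the theorem of Dvoretzky, Wald and Wolfowitz [2]. It looks unpromising. With two decisions it is the problem of recognizing zonoids, which are known to have no local or finite characterization.

We show that the difficulty comes from having fewer decisions than labels, and disappears as soon as $k\ge n$. The criterion rests on one observation. If we offer a small bonus for a decision, the only individuals who move are those who were tied between two decisions. The same kinds of individuals move in the opposite direction if the other decision receives the bonus. We call this *reciprocity*. When there is one spare decision, such as abstaining, reciprocity is enough to guarantee that a population exists.

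For the second question, we find the exact rate at which the IPS controls the off-diagonal entries.

## 2 Understanding the Problem

Convex sets that belong to no population arise directly from fairness constraints.

**Example 1.** You work for a hospital whose patients belong to two groups, A and B. In both groups, mild, moderate and severe cases are equally frequent. Your only information is a test. Mild cases always read *low* and severe cases always read *high*. Half of the moderate cases read *middle*. The other half read *low* in group A and *high* in group B.

Let $r_1,r_2,r_3$ be the distributions of your decision for the three labels. A triple is achievable in group A exactly when $r_2\ge r_1/2$, and in group B exactly when $r_2\ge r_3/2$. The hospital requires *equalized odds*, meaning the same triple in both groups, so both inequalities must hold.

Two departments ask for your help:

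1. The ward wants to separate mild from severe cases without error. This can be done fairly, with $r_1=(1,0)$, $r_3=(0,1)$ and $r_2=(\frac12,\frac12)$.
2. A clinical trial wants half of the moderate cases and nobody else. This too can be done fairly, with $r_1=r_3=(1,0)$ and $r_2=(\frac12,\frac12)$.

You decide to publish one score that satisfies equalized odds, and to let each department work from it. The same two inequalities then apply to the distributions of the score.

Suppose that the score serves the trial. Then half of the moderate cases receive values that nobody else receives. The remaining half must cover both $r_1/2$ and $r_3/2$, which forces $r_1=r_3$. The ward will now admit mild and severe cases at the same rate. Unless it takes all of them or none, it cherry-picks, although the test tells them apart with certainty.

The fair confusion matrices in this example form a compact convex set that is closed under post-processing. Yet no population has this set, since a population that allows two decision rules also allows us to run both at once. Our goal is to find every obstruction of this kind.

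## 3 Related Works and Contributions

### 3.1 On Fairness and Cherry-Picking

Hardt et al. [3] described binary equalized odds by intersecting ROC regions. Optimal fair rules that violate the ranking within a group appear in [1, 4, 5], always with two labels. For more labels, optimal fair models are computed through linear programming and duality [6, 7, 8].

These works start from a population. We start from a set of matrices and decide whether a population exists. It is known that a best common score can fail to exist with three labels, because the Blackwell order is not a lattice [9]. Corollary 1 gives an exact criterion for finite populations.

### 3.2 On Cake-Cutting

Barbanel [10, Ch. 11] determines the possible shapes of the IPS for two players and obtains partial results for more. For two slices, the achievable sets are zonoids [11]. Weil [12] and Neyman [13] proved that these admit no local or finite characterization in dimension three and above.

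Theorems 1–3 are our main contribution. To our knowledge, they are the first characterizations for a fixed number $k\ge3$ of slices. The threshold $k=n$ also appears in the representation of piecewise linear functions by maxima [14]. The difference identity in the proof of Theorem 3(c) is a standard tool for ridge functions.

The upper boundary of the IPS has been characterized in extreme value theory, under other names, by Molchanov [15] and Ressel [16]. Theorem 4 imports their result and adds the lower boundary. This settles the question of shapes, but its main step is theirs.

### 3.3 On Statistical Decisions

Gul and Pesendorfer [17] and Azrieli and Lehrer [18] characterize related objects when menus of every finite size are available. Here the size is fixed, and Theorem 3 shows that this matters.

Symmetry and alternation conditions on choice probabilities come from the Williams–Daly–Zachary theorem [19]. Reciprocity imposes such a symmetry on each label separately. We use it as John's equations [20] are used in tomography.

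The fact that the IPS determines the population goes back to Morse and Sacksteder [21]; see also [22] for three labels. For two labels the dependence is Lipschitz [23]. Theorem 5 gives the sharp modulus for every $n\ge3$.

## 4 Notation & Definitions

Throughout, $n,k\ge2$. We write $\mathbf 1$ for the all-ones vector, $|y|=\sum_i y_i$ for a vector $y$, and $\Delta=\{p\in\mathbb R^n_+:|p|=1\}$. The vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. Derivatives are taken in the sense of distributions.

### 4.1 Classification and Cake-Cutting

**Definition 1.** A *classification problem* is a probability measure $\mu$ on $\Delta$, the law of an individual's vector of label probabilities. It is *finite* if its support is finite. A *model* is a measurable map $g$ from $\Delta$ to probability vectors on $k$ decisions. Its *confusion matrix* is
$$M_{ij}=\int p_i\,g_j(p)\,d\mu(p).$$
The set of these matrices is the *confusion set* $\mathcal C_k(\mu)$, and $\mathrm{IPS}(\mu)=\{\operatorname{diag}M:M\in\mathcal C_n(\mu)\}$.

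Nothing is lost by working on $\Delta$, since averaging a model over individuals with the same $p$ preserves its confusion matrix. In cake-cutting terms, $M_{ij}$ is the value of slice $j$ to player $i$. Confusion sets are compact and convex [1, 2].

A nonempty compact convex set $K$ of $n\times k$ matrices is determined by its *value function*
$$V(U)=\max_{M\in K}\sum_{i,j}U_{ij}M_{ij}.$$
Column $u_j$ of the reward matrix $U$ lists the rewards of decision $j$. For a confusion set we can optimize individual by individual, which gives
$$V_\mu(U)=\int\max_j\langle u_j,p\rangle\,d\mu(p).\tag{1}$$

We will use the following identity several times. For $a\ge0$ and $T\ne\emptyset$,
$$\sum_{S\subseteq T}(-1)^{|S|}\max_j\,(x+a_S)_j=-\operatorname{length}\{s:\ s\ge x_j\text{ for all }j,\ \ s<x_j+a_j\text{ for }j\in T\}.\tag{2}$$
It follows from $\max_jx_j=\int\big(1_{s\ge0}-\prod_j1_{x_j\le s}\big)\,ds$.

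### 4.2 Candidates and Reciprocity

**Definition 2 (Candidate).** A *candidate* is a nonempty compact convex set $K$ of nonnegative $n\times k$ matrices such that:

- all its matrices have the same vector $\pi\in\Delta$ of row sums, the *base rates*;
- it is closed under post-processing: $MG\in K$ whenever $M\in K$ and $G$ is a row-stochastic $k\times k$ matrix.

The value function of a candidate has two immediate properties.

- **(V1)** Adding the same vector $v$ to every column adds $\langle v,\pi\rangle$ to $V$.
- **(V2)** If each column of $U'$ is entrywise at most some column of $U$, then $V(U')\le V(U)$.

For (V2), post-process each decision into one that dominates it. It follows that $V$ depends only on the set of columns, and that a column dominated by another can be deleted. We may therefore write $V(u_1,\dots,u_r)$ for any $r\le k$.

Let $\partial_{ij}$ be the derivative with respect to $U_{ij}$. Then $\partial_j=\sum_i\partial_{ij}$ is the derivative with respect to a flat bonus on decision $j$.

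**Definition 3 (Reciprocity).** A candidate is *reciprocal* if
$$\partial_l\partial_{ij}V=\partial_j\partial_{il}V\qquad\text{for every label }i\text{ and all decisions }j,l.$$

Where $V$ is differentiable, $\partial_{ij}V$ is the entry $M_{ij}$ of the optimal matrix. So reciprocity says that a bonus on $l$ draws as much of label $i$ away from $j$ as a bonus on $j$ draws away from $l$.

Every confusion set is a reciprocal candidate. Indeed, if $m$ is smooth and $p\in\Delta$, both sides of the equation for $U\mapsto m(U^\top p)$ equal $p_i$ times the $(j,l)$ second derivative of $m$. The maximum is a uniform limit of smooth functions, so the claim follows from (1).

## 5 Recognizing a Cake

### 5.1 Recovering the Population

Fix a candidate $K$ and a vector $y\in\mathbb R^n$. The function $t\mapsto V(y-t\mathbf 1,0)$ is convex. It equals $0$ for $t\ge\max_iy_i$, and $\langle y,\pi\rangle-t$ for $t\le\min_iy_i$. Its second derivative $\lambda_y$ is thus a probability measure on $[\min_i y_i,\max_i y_i]$ with mean $\langle y,\pi\rangle$. Set
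$$\chi(y)=\int e^{\mathrm it}\,d\lambda_y(t).$$
More generally, for a matrix $U$ with $r<k$ columns and $t\in\mathbb R^r$, set
$$W_U(t)=V(u_1-t_1\mathbf 1,\dots,u_r-t_r\mathbf 1,0),$$
$$F_U=1+\sum_j\frac{\partial W_U}{\partial t_j},\qquad \nu_U=\frac{\partial^rF_U}{\partial t_1\cdots\partial t_r}.$$

If $K=\mathcal C_k(\mu)$, then $\nu_U$ is the law of $U^\top p$, $F_U$ is its distribution function, and $\chi$ is the characteristic function of $\mu$. For a general candidate, the $\nu_U$ need be neither positive nor consistent with each other. Reciprocity provides the consistency.

**Lemma 1.** *For every candidate:*

*(a) $\nu_U$ has compact support and determines $W_U$. Moreover, $F_U=\nu_U*1_{\mathbb R^r_+}\ge0$.*

*(b) $\chi$ is continuous. For real $s$, we have $\chi(sy)=\int e^{\mathrm ist}d\lambda_y(t)$ and $\chi(y+s\mathbf 1)=e^{\mathrm is}\chi(y)$.*

*(c) If the candidate is reciprocal, the Fourier transform of $\nu_U$ is $\widehat\nu_U(\xi)=\chi(U\xi)$.*

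*Proof.* See the Appendix. ∎

**Lemma 2.** *Let $K$ be a reciprocal candidate. If $\chi$ is the characteristic function of a probability measure $\mu$ on $\mathbb R^n$, then $\mu$ is supported on $\Delta$ and $K=\mathcal C_k(\mu)$.*

*Proof.* By Lemma 1(b), the law of $\langle y,p\rangle$ under $\mu$ is $\lambda_y$. Taking $y=e_i$ and $y=\mathbf 1$ shows that $\mu$ is supported on $\Delta$ and has mean $\pi$.

So $K$ and $\mathcal C_k(\mu)$ are reciprocal candidates with the same $\pi$ and $\chi$. By Lemma 1(c) they have the same $\nu_U$, and by Lemma 1(a) the same $W_U$. By (V1), their value functions coincide. ∎

### 5.2 The Converse Theorem

**Theorem 1.** *Let $K$ be a set of $n\times k$ matrices.*

*(a) If $k>n$, then $K$ is a confusion set if and only if it is a reciprocal candidate.*

*(b) If $k=n$, then $K$ is a confusion set if and only if it is a reciprocal candidate and the function $A(c)=V(e_1+c_1\mathbf 1,\dots,e_n+c_n\mathbf 1)$ satisfies*
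$$\sum_{S\subseteq[n]}(-1)^{|S|}A(c+h\mathbf 1_S)\le0\qquad\text{for all }c\in\mathbb R^n,\ h>0.\tag{3}$$

*In both cases the classification problem is unique.*

The function $A$ is the best value of accuracy plus bonuses.

*Proof.* We have seen that confusion sets are reciprocal candidates, and (3) follows from (1) and (2). Uniqueness holds because $K$ determines $\chi$. For sufficiency, we verify the hypothesis of Lemma 2.

(a) Let $J$ have columns $e_1,\dots,e_{n-1}$, and let $\iota(t)=(t,1-|t|)$ for $t\in\mathbb R^{n-1}$. By Lemma 1,
$$\chi(y)=e^{\mathrm iy_n}\,\widehat\nu_J(y_1-y_n,\dots,y_{n-1}-y_n)=\big\langle\nu_J,\,e^{\mathrm i\langle y,\iota(\cdot)\rangle}\big\rangle .$$
Thus $\chi$ is the Fourier transform of the image of $\nu_J$ under $\iota$. Since $\chi(0)=1$, it remains to prove that $\nu_J\ge0$.

This is where the spare decision is used. As $n<k$, Lemma 1 also applies to the identity matrix $I$, and gives $\widehat\nu_I=\chi$. Hence $\nu_I$ is the image of $\nu_J$ under $\iota$.

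Take a test function $\varphi\ge0$ on $\mathbb R^{n-1}$. Take a smooth $\kappa\ge0$, compactly supported in $(0,\delta)$, with $\int_{\mathbb R^n_+}\kappa(|s|)\,ds=1$. Write $z'$ for the first $n-1$ coordinates of $z$. By Lemma 1(a),
$$0\le\int F_I(z)\,\varphi(z')\,\kappa(|z|-1)\,dz=\Big\langle\nu_J,\ \int_{\mathbb R^n_+}\varphi(\cdot+s')\,\kappa(|s|)\,ds\Big\rangle .$$
As $\delta\to0$, the last integral converges to $\varphi$ uniformly, together with all derivatives. Therefore $\langle\nu_J,\varphi\rangle\ge0$, and $\nu_J$ is a positive measure.

(b) Let $U$ have columns $e_1-e_n,\dots,e_{n-1}-e_n$. By (V1),
$$A(c)=\pi_n+c_n+W_U(t),\qquad t_j=c_n-c_j .$$
Differentiating once in each $c_j$ gives $(-1)^{n-1}\nu_U(t)$. If we divide (3) by $h^n$ and let $h\to0$, we obtain $\nu_U\ge0$. Its total mass is $\chi(0)=1$.

The columns of $U$, together with $\mathbf 1$, form a basis of $\mathbb R^n$. So there is a random vector $P$ such that $|P|=1$ and $U^\top P$ has law $\nu_U$. For $y=U\xi+s\mathbf 1$, Lemma 1 gives
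$$\mathbb E\,e^{\mathrm i\langle y,P\rangle}=e^{\mathrm is}\widehat\nu_U(\xi)=\chi(y).\qquad∎$$

For $n=k=2$, reciprocity follows from (V1), and (3) follows from (V1) and convexity. Every candidate is then a confusion set, which recovers the classical description of ROC curves.

### 5.3 Finite Populations

With tabular data, confusion sets are polytopes. For these the criterion can be read off the edges, and three decisions suffice for any number of labels. The *rank* of an edge $[M,M']$ is the rank of $M-M'$.

**Theorem 2.** *Let $k\ge3$, and let $K$ be a candidate that is a polytope. The following are equivalent:*

1. *$K$ is a confusion set.*
2. *$K$ is the confusion set of a finite classification problem.*
3. *Every edge of $K$ has rank one.*

*Proof.* Clearly 2 implies 1. The confusion set of a finite problem is a Minkowski sum of simplices, one for each atom $p$. Their edges are parallel to $p(e_j-e_l)^\top$. Each edge of a sum is parallel to an edge of a summand, so 2 implies 3.

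Condition 1 implies reciprocity, and we claim that condition 3 does too. The gradient of $V$ is constant inside the normal cone of each vertex. Across the wall belonging to an edge $[M,M']$ it jumps by $D=M-M'$, and this wall is orthogonal to $D$. The Hessian of $V$ is therefore a sum of terms $D\otimes D$, each multiplied by a measure on its wall. If $D=ab^\top$, then
$$D_{ij}\sum_{i'}D_{i'l}=a_i\Big(\sum_{i'}a_{i'}\Big)b_jb_l$$
is symmetric in $j$ and $l$. This is reciprocity.

It remains to show that reciprocity implies 2. We have
$$V(y-t\mathbf 1,0)=\max_m\big(\langle y,m\rangle-t|m|\big),$$
where $m$ runs over the first columns of the vertices of $K$. As $t$ decreases, the successive linear pieces are given by vectors $m^0,\dots,m^L$ with $0=|m^0|<\dots<|m^L|=1$. So $\lambda_y$ puts mass $|m^a|-|m^{a-1}|$ at $\langle y,p^a\rangle$, where
$$p^a=\frac{m^a-m^{a-1}}{|m^a|-|m^{a-1}|}.$$

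Only finitely many sequences $m^0,\dots,m^L$ can occur. Thus, at every $y$, the function $\chi$ agrees with one of finitely many characteristic functions of finitely supported probability measures. The sets of agreement are closed and cover $\mathbb R^n$. One of them, say $\{\chi=\widehat\mu\}$, has an interior point $y_0$.

Let $y$ be arbitrary, and let $U$ have columns $y_0$ and $y-y_0$. Since $k\ge3$, Lemma 1(c) gives
$$\chi\big(y_0+s(y-y_0)\big)=\widehat\nu_U(1,s).$$
This is analytic in $s$, because $\nu_U$ has compact support. It equals $\widehat\mu(y_0+s(y-y_0))$ for small $s$, and hence for $s=1$. So $\chi=\widehat\mu$, and Lemma 2 applies. ∎

The hypothesis $k\ge3$ is needed. With two decisions every edge of a candidate has rank one, including those of the fair set in Example 1.

### 5.4 How Many Values Must Be Compared

**Definition 4.** A nonempty compact convex set of $n\times k$ matrices is *$N$-consistent* if, for any $N$ reward matrices, its values at those matrices are the values of some classification problem.

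The classification problem may change with the reward matrices. If confusion sets could be characterized by conditions involving $N$ values each, then every $N$-consistent set would be a confusion set.

**Theorem 3.**

*(a) If $k>n$, every $16$-consistent set is a confusion set.*

*(b) If $k=n$, every $\max(16,2^n)$-consistent set is a confusion set.*

*(c) If $k<n$, then for every $N$ there is an $N$-consistent set that is not a confusion set.*

*Proof.* See the Appendix. ∎

The range $k\ge n$ of Theorem 1 is therefore exactly the range in which a finite criterion exists.

## 6 What the IPS Determines

The support function of $\mathrm{IPS}(\mu)$ is $h_\mu(w)=\int\max_iw_ip_i\,d\mu$. We first describe which sets occur.

**Theorem 4.** *A nonempty compact convex subset of $\mathbb R^n$, with support function $h$, is an IPS if and only if:*

1. *$\sum_ih(e_i)=1$, and $h(w)=h(w^+)$ whenever $w$ has a nonnegative coordinate, where $w^+$ is the positive part;*
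2. *$h(-w)=\sum_{S\ne\emptyset}(-1)^{|S|}h(w_S)$ for all $w\ge0$;*
3. *$\sum_{S\subseteq T}(-1)^{|S|}h(w+a_S)\le0$ for all $w,a\ge0$ and $T\ne\emptyset$.*

*Proof.* For $h_\mu$, condition 1 is immediate. Condition 2 is the inclusion–exclusion formula for a minimum in terms of maxima, and condition 3 follows from (2).

For the converse we use Ressel's theorem [16]. It states that a positively homogeneous function on $\mathbb R^n_+$ that equals $1$ at each $e_i$ and satisfies condition 3 has the form $\int\max_ix_is_i\,dH(s)$, for a finite measure $H$ on $\{s\ge0:\max_i s_i=1\}$.

By condition 3, $h$ is nondecreasing on $\mathbb R^n_+$, so $\pi_i:=h(e_i)\ge0$. If $\pi_i=0$, subadditivity shows that $h$ does not depend on $w_i$ there, and we give label $i$ probability zero. On the other coordinates, apply Ressel's theorem to $x\mapsto h((x_i/\pi_i)_i)$.

Weight $H$ by $\langle\pi,s\rangle$, and let $\mu$ be its image under $s\mapsto(\pi_is_i/\langle\pi,s\rangle)_i$. Then $h=h_\mu$ on $\mathbb R^n_+$, and $\mu$ has mass $\sum_i\pi_i=1$. Conditions 1 and 2 extend the equality to $\mathbb R^n$. ∎

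For two players, condition 2 is the central symmetry of the IPS. For three, it says that the width in each nonnegative direction is determined by the three pairwise problems.

We now turn to the off-diagonal entries. Let $d$ be the Hausdorff distance for the entrywise $\ell^1$ norm. For compact convex sets, it is the largest difference of their support functions over arguments with entries in $[-1,1]$.

**Theorem 5.** *For each $n\ge3$ there are constants $c,C>0$ with the following properties. Let $0<\varepsilon\le\frac12$, and put*
$$\omega(\varepsilon)=\big(\varepsilon\log\tfrac1\varepsilon\big)^{1/(n-1)}.$$

*(a) If $d(\mathrm{IPS}(\mu),\mathrm{IPS}(\mu'))\le\varepsilon$, then $d(\mathcal C_k(\mu),\mathcal C_k(\mu'))\le C\,\omega(\varepsilon)$ for every $k$.*

*(b) There are $\mu,\mu'$ with equal base rates such that $d(\mathrm{IPS}(\mu),\mathrm{IPS}(\mu'))\le\varepsilon$ and $d(\mathcal C_k(\mu),\mathcal C_k(\mu'))\ge c\,\omega(\varepsilon)$ for every $k\ge2$.*

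*Proof.* See the Appendix. ∎

The diagonal of one model says little about which mistakes it makes. Theorem 5 shows that the diagonals of all models, taken together, control the achievable mistakes uniformly in the number of decisions. It also shows that this control weakens quickly as labels are added.

## 7 When Fairness Can Be Built into a Score

Consider finitely many disjoint groups with classification problems $\mu_a$ and the same base rates. The confusion matrices of the models that satisfy equalized odds form the candidate
$$\mathcal F_k=\bigcap_a\mathcal C_k(\mu_a).$$
Unequal positive base rates reduce to this case by reweighting the labels, because equalized odds conditions on the label.

A *fair score* is a possibly randomized statistic whose joint law with the label is the same in every group. It is *universal* if, for every $k$, each matrix of $\mathcal F_k$ is obtained by a rule that sees only the score. A universal fair score lets us impose fairness once, with no further loss for any later decision.

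**Corollary 1.** *Suppose that all the $\mu_a$ are finite. A universal fair score exists if and only if, for every $k\ge3$, all edges of $\mathcal F_k$ have rank one.*

*Proof.* Each $\mathcal F_k$ is a polytope. If a universal fair score exists, then $\mathcal F_k$ is its confusion set, and Theorem 2 applies.

Conversely, Theorem 2 gives $\mathcal F_k=\mathcal C_k(\mu)$ for a finite $\mu$. This $\mu$ is determined by $\chi$, and hence by the set of first columns of $\mathcal F_k$. That set does not depend on $k$, so one $\mu$ works for all $k$.

Take $k$ at least the number of atoms of $\mu$. The confusion matrix of the model that reveals the atom lies in $\mathcal F_k$. A fair model attaining it is a fair score whose classification problem is $\mu$, and is therefore universal. ∎

**Example 2 (Example 1 Revisited).** The set $\mathcal F_3$ consists of the nonnegative matrices with row sums $\frac13$ and $2M_{2j}\ge\max(M_{1j},M_{3j})$. Make the following inequalities tight:
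$$M_{31}=M_{13}=M_{33}=0,\qquad 2M_{21}=M_{11},\qquad 2M_{22}=M_{32}.$$
The resulting face is the edge
$$\frac13\begin{pmatrix}t&1-t&0\\ t/2&1/2&(1-t)/2\\ 0&1&0\end{pmatrix},\qquad0\le t\le1 .$$
It joins the model of the trial to the model of the ward, and it has rank two. This single edge certifies that no fair score is universal.

Theorem 5 compares two fairness requirements: matching the diagonals of the groups, and matching their whole confusion matrices.

**Corollary 2.** *Let $n\ge3$ and $0<\varepsilon\le\frac12$, and let two groups have IPSs within $\varepsilon$. Then every confusion matrix of one group can be reproduced in the other up to $C\omega(\varepsilon)$. For some such groups there is a yes-or-no decision, with rewards in $[-1,1]$, for which equalized odds costs one group at least $c\,\omega(\varepsilon)$ of its attainable reward.*

*Proof.* The first claim is Theorem 5(a). Theorem 5(b), with $k=2$, gives a reward matrix whose values in the two groups differ by at least $c\,\omega(\varepsilon)$. A common confusion matrix earns at most the smaller value. ∎

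## 8 Conclusions, Future Work and Limitations

With two labels and two decisions, convexity and closure under post-processing describe everything that a population can do. In general there is one more conservation law, reciprocity. It completes the description when $k>n$, and for finite populations whenever $k\ge3$.

Fairness constraints can break this law. When they do, every fair score sacrifices some decision that could have been taken fairly. This supports the advice in [1] to keep the calibrated scores and to impose fairness at the time of the decision.

Our results have limits. They concern population quantities and do not address estimation. The constants in Theorem 5 depend on $n$, and we have not optimized them. Corollary 1 treats equalized odds on finite populations only. Finally, we do not know whether $2^n$ values are needed when $k=n$, given that one more decision reduces the number to sixteen.

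## Appendix

### Proof of Lemma 1

(a) Where $t_j>\max_iU_{ij}$, column $j$ is dominated by the zero column, so $W_U$ does not depend on $t_j$. Where $t_j<\min_iU_{ij}$, the zero column can be deleted. By (V1), we then have $W_U(t+s\mathbf 1)=W_U(t)-s$ for small $s$, so $F_U=0$. Hence $\nu_U$ is supported in the box $\prod_j[\min_iU_{ij},\max_iU_{ij}]$.

The support of $F_U$ is bounded below in every coordinate, so $F_U=\nu_U*1_{\mathbb R^r_+}$. In turn, $F_U$ gives the derivative of $W_U$ along $\mathbf 1$. Since $W_U=0$ when all $t_j$ are large, this determines $W_U$. In that region $F_U=1$, so $\nu_U$ has total mass one.

Finally,
$$s+W_U(t+s\mathbf 1)=V(u_1-t_1\mathbf 1,\dots,u_r-t_r\mathbf 1,s\mathbf 1)$$
is nondecreasing in $s$ by (V2). Thus $F_U\ge0$.

(b) For $U$ in a bounded set, the supports in (a) lie in a fixed box. So $\widehat\nu_U(\xi)$ is the integral of $W_U$ against a test function that does not depend on $U$, and is continuous in $U$. For $r=1$ we have $\nu_y=\lambda_y$, which shows that $\chi$ is continuous.

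By definition, $\lambda_{y+s\mathbf 1}$ is the translate of $\lambda_y$ by $s$. For $s\ge0$, homogeneity shows that $\lambda_{sy}$ is the image of $\lambda_y$ under multiplication by $s$. The same holds for $s=-1$, because (V1) gives
$$V(-y+t\mathbf 1,0)=V(y-t\mathbf 1,0)+t-\langle y,\pi\rangle.$$
Both formulas follow.

(c) Reciprocity passes to $V$ with fewer columns. Indeed, $V$ ignores the extra columns on the open set where they are strictly dominated. Using (V1) to make the last column zero, we obtain, as distributions in $(U,t)$,
$$\frac{\partial}{\partial t_l}\,\partial_{ij}W=\frac{\partial}{\partial t_j}\,\partial_{il}W\qquad(j,l\le r).$$
Differentiating in $t$ gives the same equations for $\nu$.

The supports in $t$ are bounded locally uniformly in $U$, so we may take Fourier transforms in $t$. For each fixed $\xi$,
$$(\xi_l\,\partial_{ij}-\xi_j\,\partial_{il})\,\widehat\nu_U(\xi)=0 .$$
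The continuous function $U\mapsto\widehat\nu_U(\xi)$ is therefore constant in the directions $e_i(\xi_le_j-\xi_je_l)^\top$. For $\xi\ne0$, these directions span $\{D:D\xi=0\}$.

The case $\xi=0$ was settled in (a). By symmetry, assume $\xi_1\ne0$. We may then replace $U$ by $U'=(y,0,\dots,0)$, with $y=U\xi/\xi_1$. By (V1) and (V2),
$$W_{U'}(t)=s+W_y(t_1+s),\qquad s=\max(0,-t_2,\dots,-t_r).$$
Almost everywhere, $F_{U'}(t)$ equals $\lambda_y((-\infty,t_1])$ if $t_2,\dots,t_r>0$, and is zero otherwise. So $\nu_{U'}$ is the product of $\lambda_y$ with point masses at zero. By (b),
$$\widehat\nu_U(\xi)=\widehat\nu_{U'}(\xi)=\chi(\xi_1y)=\chi(U\xi).\qquad∎$$

### Proof of Theorem 3

**(a) and (b).** Let $E_{ij}$ be the matrix units. A set is a candidate exactly when its value function satisfies
$$V(-E_{ij})\le0,\qquad V(v\mathbf 1^\top)+V(-v\mathbf 1^\top)=0,\qquad V(\mathbf 1\mathbf 1^\top)=1,\qquad V(UG^\top)\le V(U)$$
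for all $i,j,v,U$ and all row-stochastic $G$. Each condition involves at most two values, and (3) involves $2^n$. By Theorem 1, it remains to deduce reciprocity from 16-consistency. For $k=2$ reciprocity is automatic, so let $k\ge3$ and fix $i$ and $j\ne l$.

Write $\delta_Df(U)=f(U+D/2)-f(U-D/2)$. Let $B_j=\mathbf 1e_j^\top$ and $B_*=\sum_{s\ne j,l}B_s$. For $h>0$, define
$$R_h=\big(\delta_{hB_l}\delta_{hE_{ij}}-\delta_{hB_j}\delta_{hE_{il}}\big)V,\qquad T_h=\delta_{2hB_j}\delta_{2hB_l}\delta_{2hB_*}V .$$
We claim that every confusion set satisfies
$$-T_h(U)\le R_h(U)\le T_h(U).\tag{4}$$

By (1), it suffices to treat a single $p$. Then $V=\max(x,x',z)$, where $x=\langle u_j,p\rangle$, $x'=\langle u_l,p\rangle$, and $z$ is the best reward of the other decisions.

By (2), $T_h$ is the length of the intersection of the three intervals of length $2h$ centered at $x$, $x'$ and $z$. Also by (2), both mixed differences in $R_h$ lie in $[-h,0]$. There are three cases.

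- The three numbers are within $h$ of their maximum. Then $T_h\ge h$, and (4) holds.
- One of $x,x'$ is more than $h$ below the maximum. It plays no role at the eight points defining $R_h$, so $R_h=0$.
- The number $z$ is more than $h$ below the maximum. At those eight points, $V=x'+(x-x')^+$. The two central mixed differences of a function of $x-x'$ coincide, so $R_h=0$.

Inequality (4) involves sixteen values. It therefore holds at every $U$ for a 16-consistent set.

Let $\psi$ be a test function, and let $\tilde\psi$ be a test function that dominates its absolute value. Then
$$\Big|\int R_h\psi\Big|\le\int T_h\tilde\psi=O(h^3),$$
as we see by moving the three differences onto $\tilde\psi$. On the other hand, $h^{-2}R_h$ converges to $(\partial_l\partial_{ij}-\partial_j\partial_{il})V$ as a distribution. This limit must be zero.

**(c)** We may assume $N\ge3$. Put $L=N+1$, and let $\sigma$ be the uniform probability measure on $\Delta$. Choose $\tau>0$ so that $\Delta$ contains the relative Euclidean ball of radius $(L+1)\tau$ around its barycenter. Let $B$ be the concentric ball of radius $\rho=2^{-L-3}\tau$.

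Write $\varphi_U(p)=\max_j\langle u_j,p\rangle$. Fix $N$ reward matrices, and let $E$ be the span of their functions $\varphi_U$ and the affine functions.

Since $k-1<\dim\Delta$, each $\varphi_U-\langle u_1,\cdot\rangle$ is constant along some direction parallel to $\Delta$. So is each affine function, since $\dim\Delta\ge2$. Every $f\in E$ is thus a sum of $L$ functions, constant along unit vectors $v_1,\dots,v_L$ respectively. Consequently,
$$\sum_{S\subseteq[L]}(-1)^{|S|}f\Big(p+\sum_{s\in S}t_sv_s\Big)=0\qquad(p\in B,\ t\in[0,\tau]^L).$$

Suppose $f\ge0$ on $\Delta$. Then $f(p)$ is at most the sum of the values with $S\ne\emptyset$. Integrate this bound over $p\in B$ and average over $t$. When a single $t_s$ varies, a given point lies in the moving ball for a fraction at most $2\rho/\tau$ of its range. We obtain
$$\int_Bf\,d\sigma\le2^L\,\frac{2\rho}{\tau}\int f\,d\sigma=\frac14\int f\,d\sigma.\tag{5}$$

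In particular, $\sigma(B)\le\frac14$. Let $\mu^*$ be the signed measure $\sigma-2\sigma|_B$, normalized to have mass one. It does not depend on the reward matrices.

By (5), integration against $\mu^*$ is a positive functional on $E$, with value one on the constant function $1$. By the Hahn–Banach and Riesz theorems, it agrees on $E$ with a probability measure on $\Delta$.

Define $V(U)=\int\varphi_U\,d\mu^*$. We have shown that any $N$ values of $V$ are the values of a classification problem. Since $N\ge3$, $V$ is sublinear. It is therefore the value function of an $N$-consistent set.

Suppose that $V=V_\mu$. Differentiating $V(y-t\mathbf 1,0)$ twice in $t$ shows that $\mu$ and $\mu^*$ have the same image under every linear form. Their Fourier transforms then agree, so $\mu=\mu^*$. This is impossible, because $\mu^*(B)<0$. ∎

### Proof of Theorem 5

Constants depend only on $n$ and may change from line to line. We write $D_S=\prod_{i\in S}\partial/\partial y_i$ and $D=D_{[n]}$.

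**(a)** The plan is to write a smoothed reward as a combination of weighted minima, which the IPS controls.

*Step 1: a representation.* Let $f$ be smooth and positively homogeneous of degree one on $\{|y|>0\}$. For $p\in\Delta$, the fundamental theorem of calculus in each coordinate gives
$$f(p)=\sum_{S\ne\emptyset}\int_{\prod_{i\in S}[0,p_i]}D_Sf(y)\,dy,$$
where the coordinates outside $S$ are zero. To justify this at the origin, apply it to $f(\cdot+s\mathbf 1)$ and let $s\downarrow0$. The integrands are dominated by a multiple of $|y|^{1-|S|}$, which is locally integrable in $\mathbb R^S$.

Substitute $y=tq$, with $q$ in the face $\Delta_S$ of $\Delta$ supported on $S$. Then $dy=t^{|S|-1}dt\,dq$, while $D_Sf(tq)=t^{1-|S|}D_Sf(q)$. Hence
$$f(p)=\sum_{S\ne\emptyset}\int_{\Delta_S}D_Sf(q)\,\min_{i\in S}\frac{p_i}{q_i}\,dq.\tag{6}$$

The minimum in (6) lies in $[0,1]$. It is also an alternating sum of fewer than $2^n$ weighted maxima. The hypothesis on the IPSs therefore gives
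$$\Big|\int\min_{i\in S}\frac{p_i}{q_i}\,d(\mu-\mu')\Big|\le\min\Big(1,\frac{2^n\varepsilon}{\min_{i\in S}q_i}\Big)\le C\sum_{i\in S}\frac{\varepsilon}{q_i+\varepsilon}.\tag{7}$$

*Step 2: smoothing.* Let $\varphi(y)=\max_j\langle u_j,y\rangle$, with all rewards in $[-1,1]$. It is convex, and its partial derivatives are bounded by one.

For $0<\delta\le1$, let $g=\varphi*\kappa_\delta$, where $\kappa_\delta$ is a standard mollifier of radius $\delta$. Then $g$ is uniformly within $C\delta$ of $\varphi$. Its derivatives of order $r\ge1$ are bounded by $C\delta^{1-r}$.

To restore homogeneity, fix a smooth $\zeta\ge0$, compactly supported in $(1,2)$, with $\int\zeta(t)\,dt/t=1$. Put
$$f(y)=\int_0^\infty g(ty)\,\zeta(t|y|)\,t^{-2}\,dt .$$
This function is smooth and homogeneous of degree one. The same formula with $\varphi$ in place of $g$ returns $\varphi$, so $f$ is within $C\delta$ of $\varphi$ on $\Delta$. For $q\in\Delta$, the product rule gives
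$$|D_Sf(q)|\le C\delta^{2-n}\quad(S\ne[n]),\qquad |Df(q)|\le C\delta^{2-n}+C\int_1^2|Dg(tq)|\,dt.\tag{8}$$

*Step 3: the top derivative.* Fix a label $i$. Since $n\ge3$, we can choose two other labels $j$ and $l$. Let $\theta$ be a smooth, compactly supported function that dominates $|D_{[n]\setminus\{j,l\}}\kappa_\delta|$ and satisfies $\int\theta\le C\delta^{2-n}$.

Convexity gives $|D_jD_l\varphi|\le D_j^2\varphi+D_l^2\varphi$ as measures. Therefore
$$|Dg|\le D_j^2(\varphi*\theta)+D_l^2(\varphi*\theta).$$
The first term is nonnegative, and its integral along any line parallel to $e_j$ is at most $2\int\theta$. The same holds for the second term and $e_l$. The coordinate $y_i$ is constant along both kinds of line, so
$$\int_\Delta\int_1^2\frac{|Dg(tq)|}{q_i+\varepsilon}\,dt\,dq\le2\int_{[0,2]^n}\frac{|Dg(y)|}{y_i+\varepsilon}\,dy\le C\delta^{2-n}\log\frac1\varepsilon.\tag{9}$$

*Step 4: conclusion.* For $i\in S$ we also have $\int_{\Delta_S}dq/(q_i+\varepsilon)\le C\log\frac1\varepsilon$. Combining this with (6)–(9) yields
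$$\Big|\int\varphi\,d(\mu-\mu')\Big|\le C\delta+C\delta^{2-n}\,\varepsilon\log\frac1\varepsilon .$$
The choice $\delta=\omega(\varepsilon)$ proves (a).

**(b)** We construct an oscillating signed measure near the hyperplane where
$$\ell(y)=y_1-y_2-\dots-y_n$$
vanishes. The logarithm comes from spreading it over many scales of $y_n$.

Let $0<\delta\le\frac18$. Choose smooth, compactly supported functions as follows, with $\gamma$ and $\alpha$ independent of $\delta$:

- $\gamma$ is supported in $(-1,1)$, and $\gamma^{(n-2)}(0)=1$;
- $\alpha\ge0$ is supported in $(1,2)$, and $\int\alpha=1$;
- $\beta$ takes values in $[0,1]$, is supported in $[\delta,1]$, equals $1$ on $[2\delta,\frac12]$, and satisfies $|\beta'(s)|\le C/s$.

Put $L=\int\beta(s)\,ds/s$, so that $L\ge\frac13\log\frac1\delta$. Define
$$\Psi(y)=\frac{\delta^{n-1}}{L}\,\gamma\Big(\frac{\ell(y)}\delta\Big)\,\alpha(y_2)\cdots\alpha(y_{n-1})\,\frac{\beta(y_n)}{y_n}.$$
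Its support is a compact subset of the open positive orthant, bounded uniformly in $\delta$.

Let $\eta$ be the image of the signed measure $|y|\,D\Psi(y)\,dy$ under $y\mapsto y/|y|$. For every continuous $f$ that is homogeneous of degree one,
$$\int_\Delta f\,d\eta=\int f(y)\,D\Psi(y)\,dy.\tag{10}$$
This integral vanishes whenever $f$ does not depend on one of the coordinates. In particular, $\int p_i\,d\eta=0$ for every $i$.

*Total variation.* We have $|D\Psi|\le C/(L\delta y_n)$. On the support, $y_n\in[\delta,1]$, and $y_1$ lies in an interval of length $2\delta$ once the other coordinates are fixed. So $\eta$ has total variation at most a constant $C_0\ge1$.

*Effect on the IPS.* For $w\in(0,1]^n$, write $t/w$ for the vector $(t/w_i)_i$. Since $\min_iw_iy_i=\int_0^\infty1_{y\ge t/w}\,dt$, equation (10) gives
$$\int\min_iw_ip_i\,d\eta=(-1)^n\int_0^\infty\Psi(t/w)\,dt.$$
The integrand vanishes unless $t\in[w_2,2w_2]$, and its absolute value is at most $C\delta^{n-1}/(Lt)$. The integral is thus bounded by $C\delta^{n-1}/L$.

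Now let $w\in[-1,1]^n$, and consider $\max_iw_iy_i$ on the positive orthant.

- If all $w_i>0$, it equals $\pm\min_iw_iy_i$ plus terms that omit a coordinate.
- If all $w_i<0$, it equals $-\min_i(-w_i)y_i$.
- Otherwise it equals $\max_iw_i^+y_i$, which omits a coordinate.

In every case,
$$\Big|\int\max_iw_ip_i\,d\eta\Big|\le C\delta^{n-1}/L.\tag{11}$$

*Effect on a yes-or-no decision.* Take the reward $\ell^+=\max(\ell,0)$, whose coefficients lie in $[-1,1]$. Up to sign, $D\ell^+$ is the $(n-2)$-th derivative of the Dirac mass, composed with $\ell$. Integrate by parts in (10), and use the coordinates $(\ell,y_2,\dots,y_n)$, whose Jacobian is one. We get
$$\Big|\int\ell^+d\eta\Big|=\delta^{n-1}\,\delta^{2-n}\,\gamma^{(n-2)}(0)=\delta.\tag{12}$$

*Conclusion.* The positive and negative parts of $\eta/C_0$ have the same mass, which is at most one, and the same first moments. Complete them to probability measures $\mu$ and $\mu'$ by adding the same point mass at the barycenter. These two problems have equal base rates.

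Take $\delta=c_0\,\omega(\varepsilon)$ for a small constant $c_0\le\frac18$. Since $\varepsilon\log\frac1\varepsilon\le\sqrt\varepsilon$, we have $L\ge\log(1/\varepsilon)/(6(n-1))$. By (11), the IPSs are then within $Cc_0^{\,n-1}\varepsilon\le\varepsilon$. By (12), the confusion sets are at distance at least $\delta/C_0$ for every $k\ge2$. ∎
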